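\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{E}_n}
\newcommand{\des}{\mathcal{F}_n}
\newcommand{\ML}{\widehat\theta^{\mathrm{ML}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Minimax rates for covariance parameter estimation of Gaussian processes with approximated functional inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the variance and inverse length-scale of an isotropic Gaussian process. Its $n$ inputs form a perturbed $d$-dimensional grid in a Hilbert space and are known up to arbitrary errors of norm at most $b\le 1$. When the perturbations range over a Hilbert cube with polynomially decreasing sides, the minimax risk has exact order $n^{-1/2}+b/\ln^2(2+nb^2)$ for Mat\'ern kernels of known smoothness. For the squared exponential kernel and $b\le(\ln n)^{-1/2}$, the order is $n^{-1/2}+b/\ln(2+nb^2)$. For every continuous isotropic kernel with decay exponent larger than $d$, consistency does not require $b\to0$. If the inputs can also move in $2d$ directions orthogonal to the grid, the root-$n$ rate is attainable exactly when $b=O(n^{-1/2})$, and maximum likelihood can err by a multiple of $b$ above this level. This disproves an asymptotic normality statement of Reding, L\'opez-Lopera and Bachoc. In contrast, for vector inputs on the line or in the plane, any $b\to0$ allows the rate $n^{-1/2+o(1)}$.
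\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are standard surrogate models for computer codes whose inputs are curves \cite{Betancourt,Muehlenstaedt}. Their covariance parameters are usually fitted by maximum likelihood (ML). For vector inputs under increasing-domain asymptotics, the ML estimator converges at the rate $n^{-1/2}$ \cite{Bachoc14,Mardia}, and this rate is minimax on perturbed grids \cite{Keshavarz}.

Reding, L\'opez-Lopera and Bachoc \cite{RLB} carried the ML theory over to inputs in a Hilbert space. Since a curve is rarely known exactly, they also studied the estimator computed from approximations whose error is at most $b_n$. They state that $b_n\to0$ yields both consistency and asymptotic normality \cite[Theorems 5.2 and 5.4]{RLB}. We ask how far such guarantees can go: given only the error level $b$, how accurate can any estimator be?

Inexact vector inputs have been studied in geostatistics, with errors drawn from a specified probability model \cite{Cervone,Cressie,Wang}. That work mainly concerns prediction, and \cite{Wang} notes that the consistency of the usual pseudo-likelihood estimator had not been established. Also related are the analyses of ML under a misspecified covariance function \cite{Bachoc18} and under covariance approximations \cite{Furrer}. We are not aware of earlier minimax rates under worst-case input errors, for either vectors or functions.

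We answer the question for the perturbed grids of \cite[Example 3.2]{RLB}, with unknown variance and length-scale. Suppose that the bounds on the coordinates orthogonal to the grid decrease polynomially. Then the minimax risk has order
\[
\frac1{\sqrt n}+\frac{b}{\ln^{2/\alpha}(2+nb^2)},
\]
where $\alpha=1$ for Mat\'ern kernels and $b\le1$, and $\alpha=2$ for the squared exponential (SE) kernel and $b\le(\ln n)^{-1/2}$ (Theorem~\ref{th:rate}). For rational quadratic kernels with decay exponent above the grid dimension $d$, the logarithmic gain becomes polynomial (Example~\ref{ex:rq}).

Three further conclusions hold for all continuous isotropic kernels with decay exponent above $d$, provided that $2d$ directions orthogonal to the grid are available. First, consistent estimation is possible with errors that do not vanish. Second, the root-$n$ rate is attainable if and only if $b_n=O(n^{-1/2})$ (Theorem~\ref{th:threshold}). Third, above this threshold the ML estimator can have an error of order $b_n$ (Theorem~\ref{th:ML}). Hence \cite[Theorem 5.4]{RLB} does not hold as stated. The threshold is a consequence of the extra directions. Without them, and for $d\le2$, every sequence $b_n\to0$ allows the rate $n^{-1/2+o(1)}$ (Theorem~\ref{th:vector}).

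The lower bounds wind the grid along helices, so that a small change of the radii imitates a change of length-scale at all lags up to a chosen distance. These curves are the screw lines of von Neumann and Schoenberg \cite{vNS}, and adding spirals to alter a metric is an idea of Nash \cite{Nash}. The upper bounds use sums of lengths or volumes, in which displacements along the grid cancel. We estimate these sums by polynomial approximation and unbiased estimation of the polynomials, a principle taken from \cite{CaiLow,LNS}. To reach the exact order, we combine it with a dyadic decomposition that uses high degrees only at short lags.

Section~\ref{sec:model} describes the model and Section~\ref{sec:cond} lists the conditions. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds. Section~\ref{sec:examples} gives two further exact rates, one of them for projections on a basis, and Section~\ref{sec:concl} concludes. The lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

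\section{Gaussian processes with approximated functional inputs}\label{sec:model}

\subsection{Generalities}

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_k)_{k\ge1}$, for instance $L^2([0,1])$. Fix $d\ge1$ and identify $\R^d$ with the span of $e_1,\dots,e_d$. We write $\|\cdot\|$ for Hilbert and Euclidean norms and $\|\cdot\|_F$ for the Frobenius norm.

Let $\Lambda=\{1,\dots,m\}^d$ and $n=m^d$. Fix $0<\delta<1/2$ and a non-negative square-summable sequence $(s_k)_{k>d}$. Following \cite[Example 3.2]{RLB}, let $\des$ be the set of designs $f=(f_x)_{x\in\Lambda}$ of the form
\[
f_x=x+\delta\sum_{k\le d}\xi_{x,k}e_k+\sum_{k>d}s_k\xi_{x,k}e_k,\qquad \xi_{x,k}\in[-1,1].
\]
Vector inputs correspond to $s_k=0$ for all $k$. With $B^2=d\delta^2+\sum_k s_k^2$, each design satisfies
\begin{equation}\label{eq:design}
\|f_x-x\|\le B,\qquad \|f_x-f_{x'}\|\ge(1-2\delta)\|x-x'\|.
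\end{equation}

\subsection{Gaussian processes and minimax risk}

Let $F$ be a known correlation function. Let $\Theta=\Theta_1\times\Theta_2$ be a product of non-degenerate compact intervals of $(0,\infty)$, and put $\underline\theta=\min\Theta_2$. For $\theta\in\Theta$, the centered GP $Y$ on $\mathcal H$ has kernel $K_\theta(u,v)=\theta_1F(\theta_2\|u-v\|)$. The output vector $y=(Y(f_x))_{x\in\Lambda}$ has covariance matrix $R_\theta(f)$ and correlations
\[
\rho_{x,x'}=F(\theta_2\|f_x-f_{x'}\|).
\]
We observe $y$ and approximations $g=(g_x)_{x\in\Lambda}$ of the inputs. For $0\le b\le1$, the minimax risk is
\[
\risk(b)=\inf_{\widehat\theta}\ \sup\Big\{\E_{\theta,f}\|\widehat\theta(y,g)-\theta\|:\ \theta\in\Theta,\ f\in\des,\ \max_x\|f_x-g_x\|\le b\Big\}.
\]
Clipping the coordinates of $g_x$ to their admissible intervals does not increase $\|f_x-g_x\|$. We therefore assume throughout that $g\in\des$.

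\paragraph{Maximum likelihood.} The estimator $\ML$ of \cite[Section 5]{RLB} minimizes over $\Theta$ the function
\[
\mathcal L_n(\theta)=\frac1n\ln\det R_\theta(g)+\frac1n y^\top R_\theta(g)^{-1}y.
\]

\paragraph{Constants.} We fix an arbitrary interior point $\theta^0$ of $\Theta$. The positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d,\delta,(s_k),F,\Theta$ and $\theta^0$. They do not depend on $n,b,\theta,f,g$, or on the lags and degrees used below. All statements are for $m$ larger than such a constant.

\section{Conditions}\label{sec:cond}

The first condition is assumed in all results below.

\begin{Condition}\label{c:decay}
There are a probability measure $\mu$ on $(0,\infty)$ and a number $\gamma>d$ such that, for $u\ge0$,
\[
F(u)=\int e^{-su^2}\mu(ds)\lesssim(1+u)^{-\gamma}.
\]
\end{Condition}

By Schoenberg's theorem \cite{Schoenberg}, every continuous isotropic correlation function on $\mathcal H$ that vanishes at infinity is such a mixture. The decay requirement is implied by \cite[Condition 3.3]{RLB}. On $(0,\infty)$, the function $F$ is positive and real analytic, and $F'<0$. Differentiating under the integral gives
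\begin{equation}\label{eq:deriv}
u|F'(u)|+u^2|F''(u)|\lesssim F(u/2).
\end{equation}

Exact rates depend on the behavior of $F$ at infinity.

\begin{Condition}\label{c:light}
For some $\alpha\in\{1,2\}$, the function $\psi=-\ln F$ satisfies $\psi'(u)=u^{\alpha-1}+O(u^{\alpha-2})$ as $u\to\infty$.
\end{Condition}

By continuity, this expansion holds uniformly on $[u_0,\infty)$ for each $u_0>0$. The SE kernel $F(u)=e^{-u^2/2}$ satisfies both conditions with $\alpha=2$. The Mat\'ern kernel $F(u)\propto u^\nu\mathcal K_\nu(u)$, where $\nu>0$ and $\mathcal K_\nu$ is the modified Bessel function, satisfies them with $\alpha=1$. Indeed, it is a Gaussian scale mixture and $\psi'(u)=\mathcal K_{\nu-1}(u)/\mathcal K_\nu(u)=1+O(1/u)$. The case $\nu=1/2$ is the exponential kernel of \cite[Example 3.2]{RLB}.

The last two conditions describe the room available outside the grid. They are needed only for lower bounds, and the second implies the first.

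\begin{Condition}\label{c:few}
At least $2d$ of the numbers $s_k$ are positive.
\end{Condition}

\begin{Condition}\label{c:rich}
There is $\beta>1/2$ such that $s_k\gtrsim k^{-\beta}$ for all $k>d$.
\end{Condition}

\section{Lower bounds}\label{sec:lower}

\subsection{Bounds for all estimators}

We begin with two standard facts: a control of the spectrum, and a Gaussian form of Le Cam's two-point method \cite[Chapter 2]{Tsybakov}.

\begin{lemma}\label{l:spectrum}
For $f\in\des$ and $\theta\in\Theta$, the matrix $R_\theta(f)$ and its derivatives of order at most two in $\theta$ have operator norm $O(1)$. If $f_x-x$ is orthogonal to $\R^d$ for every $x$, then $\lambda_{\min}(R_\theta(f))\gtrsim1$.
\end{lemma}

\begin{lemma}\label{l:twopoint}
Let $R,R'$ be covariance matrices with eigenvalues at least $\lambda>0$ and $\|R-R'\|_F\le\lambda$. For all $\theta,\theta'$ and every estimator $\widehat\theta(y)$,
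\[
\max\big\{\E_{\mathcal N(0,R)}\|\widehat\theta-\theta\|,\ \E_{\mathcal N(0,R')}\|\widehat\theta-\theta'\|\big\}\ge\tfrac14\|\theta-\theta'\|.
\]
\end{lemma}

We now construct the two designs to be compared. Put $\theta^\epsilon=(\theta^0_1,\theta^0_2\sqrt{1+\epsilon})$, and fix $\epsilon_0\in(0,1]$ such that $\theta^{\epsilon_0}\in\Theta$. Choose a set $\mathcal J$ of positive integers and an orthonormal family $(v_{jk},w_{jk})_{j\in\mathcal J,\,k\le d}$ orthogonal to $\R^d$. Choose also square-summable radii $r_j>0$ and real numbers $c_j$ such that
\[
\kappa:=\max\Big\{1,\ \sup_{j\in\mathcal J}|c_j|/r_j^2\Big\}<\infty.
\]
For $L\ge1$ and $0\le\epsilon\le\epsilon_0$ with $\kappa\epsilon L^2\le1$, define $\widetilde r_j\ge0$ by
\[
\widetilde r_j^{\,2}=(1+\epsilon)r_j^2+\epsilon L^2c_j\in[0,3r_j^2].
\]
Let
\begin{equation}\label{eq:helix}
g_x=x+\sum_{j\in\mathcal J}\sum_{k\le d}r_j\big[\cos(jx_k/L)\,v_{jk}+\sin(jx_k/L)\,w_{jk}\big],
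\end{equation}
and let $f_x$ be given by the same formula with $\widetilde r_j$ in place of $r_j$.

\begin{lemma}\label{l:helix}
Set $\phi(u)=\sum_{j\in\mathcal J}2c_j(1-\cos ju)$ and
\[
T_L(\phi)^2=\sum_{h\in\mathbb Z^d\setminus\{0\}}F(\underline\theta\|h\|/2)^2\Big(1-\frac{L^2}{\|h\|^2}\sum_{k\le d}\phi(h_k/L)\Big)^2.
\]
With constants that do not depend on the choices made in the construction,
\[
\max_x\|f_x-g_x\|\lesssim\kappa\epsilon L^2\Big(\sum_j r_j^2\Big)^{1/2},\qquad
\|R_{\theta^0}(f)-R_{\theta^\epsilon}(g)\|_F\lesssim\epsilon\sqrt n\,T_L(\phi).
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Assume Condition~\ref{c:decay} and let $0\le b\le1$.
\begin{enumerate}
\item[(i)] We have $\risk(b)\gtrsim n^{-1/2}+bn^{-1/d}$.
\item[(ii)] Under Condition~\ref{c:few}, there are positive numbers $T_L$, independent of $n$ and $b$ and tending to zero as $L\to\infty$, such that
\begin{equation}\label{eq:lower}
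\risk(b)\gtrsim\min\Big\{\frac b{L^2},\ \frac1{\sqrt n\,T_L}\Big\}\qquad\text{for all }L\ge1.
\end{equation}
\item[(iii)] Under Condition~\ref{c:rich}, \eqref{eq:lower} holds with $T_L^2=\sum_{h\in\mathbb Z^d,\,\|h\|>L}F(\underline\theta\|h\|/2)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We compare the parameter $\theta^0$ with true inputs $f$ and the parameter $\theta^\epsilon$ with true inputs $g$. In both cases the reported approximation is $g$. By Lemmas~\ref{l:spectrum} and~\ref{l:twopoint}, we get $\risk(b)\gtrsim\epsilon$ for the designs \eqref{eq:helix} whenever $f,g\in\des$, $\max_x\|f_x-g_x\|\le b$ and $\|R_{\theta^0}(f)-R_{\theta^\epsilon}(g)\|_F$ is below a small constant.

(i) Take $\mathcal J=\emptyset$. Then $f_x=g_x=x$ and $T_L(0)$ is a finite constant, so $\epsilon=cn^{-1/2}$ is admissible. For the second term, take instead $g_x=x$ and $f_x=\sqrt{1+\epsilon}\,x$ with $\epsilon=cb/m$. For small $c$, we have $f\in\des$ and $\|f_x-g_x\|\le b$. The two covariance matrices are equal, so Lemma~\ref{l:twopoint} applies again.

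In (ii) and (iii), the vectors $v_{jk},w_{jk}$ are basis vectors, and $r_j$ is half the smallest of the $2d$ bounds $s_i$ attached to them. Hence $f,g\in\des$. The $r_j$ and $c_j$ are fixed, so Lemma~\ref{l:helix} shows that
\[
\epsilon=c\min\{b/L^2,\ 1/(\sqrt n\,T_L(\phi))\}
\]
is admissible. It remains to choose $\phi$.

(ii) Take $\mathcal J=\{1\}$ and $c_1=1$, with $2d$ basis vectors for which $s_i>0$. Since $0\le u^2-\phi(u)\le\min(u^2,u^4)$,
\[
T_L(\phi)^2\le T_L^2:=\sum_{h\ne0}F(\underline\theta\|h\|/2)^2\min\{1,\|h\|^4/L^4\}.
\]
This tends to zero by dominated convergence.

(iii) Assign to each $j\ge1$ the $j$-th block of $2d$ consecutive basis vectors after $e_d$, so that $r_j\gtrsim j^{-\beta}$. Let $\phi$ be an even, $2\pi$-periodic, $C^\infty$ function equal to $u^2$ on $[-1,1]$. Since $\phi(0)=0$, its Fourier series has the required form. The $c_j$ decrease faster than any power of $j$, so $\kappa<\infty$. In $T_L(\phi)^2$, the terms with $\|h\|\le L$ vanish. In the others, the bracket is bounded because $|\phi(u)|\lesssim u^2$.
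\end{proof}

\subsection{A bound for maximum likelihood}

The same construction, with $L$ fixed, shows that the ML estimator can suffer the full approximation error.

\begin{theorem}\label{th:ML}
Assume Conditions~\ref{c:decay} and~\ref{c:few}. Let $b_n\le1$ satisfy $\sqrt n\,b_n\to\infty$. There are $c>0$ and designs $f,g\in\des$ with $\max_x\|f_x-g_x\|\le b_n$ such that
\[
\mathbb P_{\theta^0,f}\big(\|\ML-\theta^0\|\ge cb_n\big)\longrightarrow1.
\]
\end{theorem}

\begin{proof}
Use the designs of Theorem~\ref{th:lower}(ii) with $\epsilon=c'b_n/L^2$, where $c'$ is a small constant. Write $R=R_{\theta^0}(f)$, $R_\theta=R_\theta(g)$ and $X(\theta)=n^{-1}\tr(R_\theta^{-1}(yy^\top-R))$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $R_\theta^{-1/2}R_{\theta^\epsilon}R_\theta^{-1/2}$, then
\[
\mathcal L_n(\theta)-\mathcal L_n(\theta^\epsilon)=\frac1n\sum_i(\lambda_i-1-\ln\lambda_i)
+\frac1n\tr\big((R_\theta^{-1}-R_{\theta^\epsilon}^{-1})(R-R_{\theta^\epsilon})\big)+X(\theta)-X(\theta^\epsilon).
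\]
By Lemma~\ref{l:spectrum}, the $\lambda_i$ stay in a compact subset of $(0,\infty)$. As in \cite[Theorem 4.6]{RLB}, the first term is therefore $\gtrsim n^{-1}\|R_\theta-R_{\theta^\epsilon}\|_F^2$. The diagonal entries of this difference equal $\theta_1-\theta_1^\epsilon$. Its entries at lag $e_1$ have modulus at least $c|\theta_2-\theta_2^\epsilon|-|\theta_1-\theta_1^\epsilon|$, because $F'<0$. So the first term is $\gtrsim\|\theta-\theta^\epsilon\|^2$. By Lemmas~\ref{l:spectrum} and~\ref{l:helix}, the second term is $O(\epsilon T_L\|\theta-\theta^\epsilon\|)$.

Next, $X(\theta)$ has the form $X_0(\theta_2)/\theta_1$. By Lemma~\ref{l:spectrum}, the centered quadratic forms $X_0(t)$, $X_0'(t)$ and $X_0''(t)$ have variance $O(1/n)$. Applying
\begin{equation}\label{eq:sobolev}
\sup_{t\in\Theta_2}|G(t)|\le|G(\underline\theta)|+\int_{\Theta_2}|G'(t)|\,dt
\end{equation}
to $X_0$ and $X_0'$ gives $\E\sup_\Theta\|\nabla X\|\lesssim n^{-1/2}$. Since $\mathcal L_n(\ML)\le\mathcal L_n(\theta^\epsilon)$, we obtain
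\[
\|\ML-\theta^\epsilon\|\le C\epsilon T_L+O_{\mathbb P}(n^{-1/2}),
\]
with $C$ independent of $L$. Finally, $\|\theta^\epsilon-\theta^0\|\ge\theta_2^0\epsilon/3$. Fixing $L$ so that $CT_L\le\theta^0_2/6$ completes the proof.
\end{proof}

Take $F(u)=e^{-u}$ and $b_n\to0$ with $\sqrt n\,b_n\to\infty$. The triangular arrays of Theorem~\ref{th:ML} satisfy all the hypotheses of \cite[Theorem 5.4]{RLB}. In the numbering of that paper, Conditions 3.1, 3.2 and 5.1 hold by construction, and Condition 3.4 follows from our Lemma~\ref{l:spectrum}. Conditions 3.5 and 3.6 follow from the entries at lags $0$ and $e_1$, as above. The remaining ones hold because the functions $u^je^{-\theta_2u}$, $0\le j\le3$, and their derivatives decay exponentially. That theorem would give $\ML-\theta^0=O_{\mathbb P}(n^{-1/2})$, which is false here. The step that fails is the central limit theorem for the score, which is no longer centered when the inputs are approximated.

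\section{Upper bounds and exact rates}\label{sec:upper}

\subsection{Consistency and the root-$n$ threshold}

Input errors do not affect the variance of the outputs. Let $\widehat\theta_1$ be the projection of $n^{-1}\sum_xy_x^2$ on $\Theta_1$. By Lemma~\ref{l:spectrum},
\begin{equation}\label{eq:variance}
\E(\widehat\theta_1-\theta_1)^2\le2n^{-2}\|R_\theta(f)\|_F^2\lesssim1/n.
\end{equation}
It remains to estimate $\theta_2$. Our basic tool estimates sums of polynomials in the three correlations $\rho_\tau=(\rho_{x,x'},\rho_{x,x''},\rho_{x',x''})$ of a triple $\tau=(x,x',x'')$. Sites may be repeated in a triple, so pairs are covered too.

\begin{lemma}\label{l:poly}
Consider a family of triples in which each site belongs to at most $J$ members. For each member $\tau$, let $P_\tau(t;\cdot)$ be a polynomial in three variables of degree at most $k\ge1$, whose coefficients are $C^1$ functions of $t\in\Theta_2$. Suppose that, for all $\tau$ and $t$, the absolute values of the coefficients and of their derivatives sum to at most $A$. Put $V(t)=\sum_\tau P_\tau(t;\rho_\tau)$. There is a statistic $\widehat V(t)$, computed from $y$ and the $P_\tau$, such that
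\[
\E\sup_{t\in\Theta_2}|\widehat V(t)-V(t)|\le JAC^k\sqrt n.
\]
\end{lemma}

The next lemma says that the error in a long distance is nearly an increment. Such errors almost cancel when summed along a line.

\begin{lemma}\label{l:geom}
If $\max_x\|f_x-g_x\|\le b$, there are numbers $|\zeta_x|\le b$ such that, for $\ell\ge1$ and $x,x+\ell e_1\in\Lambda$,
\begin{equation}\label{eq:geom}
\|f_{x+\ell e_1}-f_x\|-\|g_{x+\ell e_1}-g_x\|=\zeta_{x+\ell e_1}-\zeta_x+O(b/\ell).
\end{equation}
\end{lemma}

Matching the average correlation at one lag provides a preliminary estimator.

\begin{lemma}\label{l:pilot}
For each integer $1\le\ell\le m/2$, there are an estimator $\check t\in\Theta_2$ and a random variable $Z\ge0$ such that
\[
|\check t-\theta_2|\le\frac{Cb}{\ell}+Z,\qquad \E Z\lesssim\frac1{\omega_\ell\sqrt n},\qquad\text{where }\ \omega_\ell=\min_{\ell/C\le u\le C\ell}|F'(u)|>0.
\]
\end{lemma}

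\begin{theorem}\label{th:threshold}
Under Condition~\ref{c:decay}, we have $\risk(1)\to0$ as $n\to\infty$. If Condition~\ref{c:few} also holds and $0\le b_n\le1$, then $\sqrt n\,\risk(b_n)$ is bounded if and only if $\sqrt n\,b_n$ is bounded.
\end{theorem}

\begin{proof}
By \eqref{eq:variance} and Lemma~\ref{l:pilot}, $\limsup_n\risk(1)\le C/\ell$ for every $\ell$. The choice $\ell=1$ gives $\risk(b)\lesssim n^{-1/2}+b$. Conversely, suppose that $\sqrt n\,b_n\to\infty$ along a subsequence. Along it, \eqref{eq:lower} gives $\liminf\sqrt n\,\risk(b_n)\gtrsim1/T_L$ for every $L$, and $T_L\to0$.
\end{proof}

\subsection{The minimax rate for Mat\'ern and squared exponential kernels}

The preliminary estimator at lag $L$ has bias $O(b/L)$. We now reduce it to $O(b/L^2)$, which matches the lower bound.

\begin{theorem}\label{th:rate}
Assume Conditions~\ref{c:decay}, \ref{c:light} and~\ref{c:rich}. Uniformly over $0\le b\le(\ln n)^{(1-\alpha)/2}$,
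\begin{equation}\label{eq:rate}
\risk(b)\asymp\frac1{\sqrt n}+\frac b{\ln^{2/\alpha}(2+nb^2)}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, Condition~\ref{c:light} gives $T_L\lesssim e^{-cL^\alpha}$ in Theorem~\ref{th:lower}(iii). Take $L=C\ln^{1/\alpha}(2+nb^2)$ with $C$ large. Then $T_L\lesssim(2+nb^2)^{-1/2}$, so $1/(\sqrt n\,T_L)\gtrsim b$ and $\risk(b)\gtrsim b/L^2$. Theorem~\ref{th:lower}(i) supplies the term $n^{-1/2}$.

For the upper bound, let $L$ be a power of two, possibly $1$, such that
\begin{equation}\label{eq:Lcond}
bL^{\alpha-1}\le1,\qquad 2L^2\le m.
\end{equation}
Let $\check t$ and $Z$ be given by Lemma~\ref{l:pilot} at lag $L$. For $t\in\Theta_2$, write $\Delta=t-\theta_2$ and $\bar b=b+L|\Delta|$. On the event $\{Z\le L^{-\alpha}\}$, the value $t=\check t$ satisfies
\begin{equation}\label{eq:local}
\bar b\,L^{\alpha-1}\le C_0
\end{equation}
for a constant $C_0$. The first two steps are deterministic, and their estimates hold for any $t$ satisfying \eqref{eq:local}.

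\smallskip\noindent\emph{Step 1: an ideal correction.} For $1\le\ell\le L$, define
\[
a_{x,\ell}=\frac{\rho_{x,x+\ell e_1}}{F(t\|g_{x+\ell e_1}-g_x\|)}.
\]
Then $\ln a_{x,\ell}=\psi(q)-\psi(p)$, where $p=\theta_2\|f_{x+\ell e_1}-f_x\|$ and $q=t\|g_{x+\ell e_1}-g_x\|$. By \eqref{eq:design} and \eqref{eq:local}, both $p$ and $q$ equal $t\ell+O(1)$ and are $\asymp\ell$. Hence $\psi'=(t\ell)^{\alpha-1}+O(\ell^{\alpha-2})$ between them. By \eqref{eq:geom},
\[
q-p=\Delta\ell-\theta_2(\zeta_{x+\ell e_1}-\zeta_x)+O(\bar b/\ell)=O(\bar b).
\]
It follows that
\begin{equation}\label{eq:loga}
\ln a_{x,\ell}=(t\ell)^{\alpha-1}\big[\Delta\ell-\theta_2(\zeta_{x+\ell e_1}-\zeta_x)\big]+O(\bar b\,\ell^{\alpha-2}).
\end{equation}
In particular, $|\ln a_{x,\ell}|\lesssim\bar b\,\ell^{\alpha-1}\lesssim1$.

Let $m'=L\lfloor(m-1)/L\rfloor$ and $n'=m'm^{d-1}\asymp n$. For $\ell\in\{1,2,4,\dots,L\}$, let $\Lambda_\ell$ be the set of $x\in\Lambda$ with $x_1\in\{1,1+\ell,\dots,1+m'-\ell\}$. It has $n'/\ell$ elements. Define
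\[
U_\ell=\ell^{1-\alpha}\sum_{x\in\Lambda_\ell}\ln a_{x,\ell}.
\]
In $U_L$, the increments of $\zeta$ telescope along each line. They contribute $O(bm^{d-1})$, which is $O(nb/L^2)$ by \eqref{eq:Lcond}. Thus
\begin{equation}\label{eq:U}
U_L=n't^{\alpha-1}\Delta+O(n\bar b/L^2).
\end{equation}

\smallskip\noindent\emph{Step 2: dyadic polynomial approximation.} Correlations at lag $L$ are very small, so we can only afford polynomials of bounded degree at that lag. We therefore split $U_L$ over scales. For $2\ell\le L$, put
\[
a^*_{x,\ell}=(a_{x,\ell}\,a_{x+\ell e_1,\ell})^\alpha,\qquad D_{x,\ell}=\ln a_{x,2\ell}-\ln a^*_{x,\ell}.
\]
Since $2^{\alpha-1}=\alpha$ for $\alpha\in\{1,2\}$, the leading terms of \eqref{eq:loga} cancel, and $|D_{x,\ell}|\lesssim\bar b\,\ell^{\alpha-2}$. The same identity gives $U_{2\ell}-U_\ell=(2\ell)^{1-\alpha}\sum_{x\in\Lambda_{2\ell}}D_{x,\ell}$. Therefore
\begin{equation}\label{eq:dyadic}
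U_L=\sum_{x\in\Lambda_1}\ln a_{x,1}+\sum_\ell(2\ell)^{1-\alpha}\sum_{x\in\Lambda_{2\ell}}D_{x,\ell},
\end{equation}
where $\ell$ runs over $1,2,4,\dots,L/2$.

All the $a_{x,\ell}$ and $a^*_{x,\ell}$ lie in $[1/C_1,C_1]$ for a constant $C_1\ge2$. Consider the polynomial
\[
P_k(a)=\int_1^a\frac{1-(1-v/C_1)^k}{v}\,dv.
\]
It has degree $k$, it vanishes at $1$, and the absolute values of its coefficients sum to at most $2^{k+1}$. With $\chi=1-C_1^{-2}<1$, we have for $a,a'\in[1/C_1,C_1]$
\begin{equation}\label{eq:Pk}
\big|P_k(a)-P_k(a')-(\ln a-\ln a')\big|=\Big|\int_{a'}^a(1-v/C_1)^k\frac{dv}v\Big|\le\chi^k|\ln a-\ln a'|.
\end{equation}
For every $t\in\Theta_2$, define
\[
V(t)=\sum_{x\in\Lambda_1}P_L(a_{x,1})+\sum_\ell(2\ell)^{1-\alpha}\sum_{x\in\Lambda_{2\ell}}\big[P_{L/\ell}(a_{x,2\ell})-P_{L/\ell}(a^*_{x,\ell})\big].
\]
Under \eqref{eq:local}, relations \eqref{eq:dyadic} and \eqref{eq:Pk} yield
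\begin{equation}\label{eq:VU}
|V(t)-U_L|\lesssim n\bar b\Big(\chi^L+\sum_\ell\ell^{-2}\chi^{L/\ell}\Big)\lesssim\frac{n\bar b}{L^2}\sum_{k\ge1}k^2\chi^k\lesssim\frac{n\bar b}{L^2}.
\end{equation}

\smallskip\noindent\emph{Step 3: the estimator.} A summand of $V(t)$ at scale $\ell$ is a polynomial of degree at most $4L/\ell$ in the correlations of the triple $(x,x+\ell e_1,x+2\ell e_1)$. Its coefficients are known functions of $t$ and $g$. Each contains at most $4L/\ell$ factors $1/F(t\|g_{x'}-g_{x''}\|)$ with $\ell\le\|x'-x''\|\le2\ell$. On all of $\Theta_2$, such a factor is at most $e^{C\ell^\alpha}$ and has logarithmic derivative $O(\ell^\alpha)$. The terms $P_L(a_{x,1})$ satisfy the same bounds with $\ell=1$.

Since $(L/\ell)\ell^\alpha\le L^\alpha$, Lemma~\ref{l:poly} applies with $A=e^{CL^\alpha}$, $k=4L$ and $J=O(L)$. Also $\omega_L\ge e^{-CL^\alpha}$, because $|F'|=\psi'F$. Hence
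\begin{equation}\label{eq:noise}
\E Z+\frac1n\,\E\sup_t|\widehat V(t)-V(t)|\le\frac{e^{CL^\alpha}}{\sqrt n}.
\end{equation}
Let $\widehat\theta_2$ be the projection on $\Theta_2$ of
\[
\check t-\frac{\widehat V(\check t)}{n'\,\check t^{\,\alpha-1}}.
\]
On $\{Z\le L^{-\alpha}\}$, we apply \eqref{eq:U} and \eqref{eq:VU} at $t=\check t$, where $\bar b\lesssim b+LZ$. This gives
\[
|\widehat\theta_2-\theta_2|\lesssim\frac b{L^2}+Z+\frac1n\sup_t|\widehat V(t)-V(t)|.
\]
The complementary event has probability at most $L^\alpha\E Z$, and the loss is bounded. With \eqref{eq:variance} and \eqref{eq:noise}, we conclude that
\[
\risk(b)\lesssim\frac b{L^2}+\frac{e^{C_2L^\alpha}}{\sqrt n},
\]
for a constant $C_2\ge1$ and every power of two $L$ satisfying \eqref{eq:Lcond}.

Choose the largest power of two with $L^\alpha\le\max\{1,\ln(2+nb^2)/(4C_2)\}$. For large $n$, we have $L^\alpha\le\ln n$, so \eqref{eq:Lcond} holds. Moreover, $L^2\asymp\ln^{2/\alpha}(2+nb^2)$ and
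\[
e^{C_2L^\alpha}\lesssim(2+nb^2)^{1/4}\lesssim1+\frac{\sqrt n\,b}{\ln^{2/\alpha}(2+nb^2)}.
\]
This proves \eqref{eq:rate}.
\end{proof}

\subsection{The case of vector inputs}

When the inputs cannot leave $\R^d$, the volume that they enclose depends only on the boundary points. This rigidity allows much larger errors than Theorem~\ref{th:threshold} does.

\begin{theorem}\label{th:vector}
Assume Condition~\ref{c:decay}, suppose that $s_k=0$ for all $k$, and let $b,b_n\in[0,1]$.
\begin{enumerate}
\item[(i)] If $d\le2$, then $\risk(b)\le C^k(n^{-1/2}+b^k)$ for every integer $k\ge1$. In particular, $\risk(b_n)=n^{-1/2+o(1)}$ whenever $b_n\to0$. If $b_n\le n^{-a}$ for some $a>0$, then $\sqrt n\,\risk(b_n)$ is bounded.
\item[(ii)] If $d\ge3$, then $\risk(b)\lesssim n^{-1/2}+bn^{-1/d}+b^2$. In particular, for $d\ge4$, the sequence $\sqrt n\,\risk(b_n)$ is bounded if and only if $n^{1/2-1/d}b_n$ is bounded.
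\end{enumerate}
\end{theorem}

\begin{proof}
For a fixed integer $L_0$, divide $[1,1+L_0\lfloor(m-1)/L_0\rfloor]^d$ into cubes of side $L_0$. Divide each cube into the $d!$ simplices obtained by ordering the coordinates. Take $L_0$ so large that moving the vertices by at most $\sqrt d/2$ preserves the orientation of each simplex and at least half of its volume. For $f\in\des$, let $\Vol(f)\asymp n$ be the sum, over these simplices $\sigma$, of the volume of the simplex with vertices $(f_x)_{x\in\sigma}$.

This sum is the integral of the Jacobian determinant of the piecewise affine interpolant of $f$. Such an integral depends only on the boundary values \cite[Section 8.1.4]{Evans}. We may thus replace $f_x$ by $g_x$ at all interior vertices without changing it. Only $O(m^{d-1})$ simplices touch the boundary, so
\begin{equation}\label{eq:vol}
|\Vol(f)-\Vol(g)|\lesssim bm^{d-1}.
\end{equation}

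For $\rho\in(0,1)^{d(d+1)/2}$, let $\Phi(\rho)$ be the volume of the simplex with edge lengths $F^{-1}(\rho_{ij})$. By the Gram determinant formula, $\Phi$ is real analytic on the open set where this simplex exists and is non-degenerate. Let $\rho_\sigma$ be the vector of true correlations on the edges of $\sigma$, and let $\rho^t_\sigma$ be the corresponding vector of the $F(t\|g_x-g_{x'}\|)$. For $t\in\Theta_2$, all these vectors lie in a fixed compact subset of that open set. Moreover,
\[
\sum_\sigma\Phi(\rho_\sigma)=\theta_2^d\Vol(f),\qquad\|\rho_\sigma-\rho_\sigma^t\|\lesssim b+|t-\theta_2|.
\]

Let $P_\sigma(t;\cdot)$ be the Taylor polynomial of $\Phi$ of degree $k-1$ at $\rho^t_\sigma$. By Cauchy's estimates, the Taylor coefficients of order $j$ are at most $C^{j+1}$ on the compact set. So the absolute values of the coefficients of $P_\sigma(t;\cdot)$ and of their derivatives in $t$ sum to at most $C^k$. We also have
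\[
|P_\sigma(t;\rho_\sigma)-\Phi(\rho_\sigma)|\le C^k\|\rho_\sigma-\rho^t_\sigma\|^k.
\]
Indeed, this follows by summing the Taylor series when $\|\rho_\sigma-\rho^t_\sigma\|$ is below a small constant. Otherwise it holds because both terms on the left are at most $C^k$. With \eqref{eq:vol}, the sum $V(t)=\sum_\sigma P_\sigma(t;\rho_\sigma)$ therefore satisfies
\[
|V(t)-\theta_2^d\Vol(g)|\lesssim nb/m+nC^k(b+|t-\theta_2|)^k.
\]

If $d\le2$, each simplex has at most three vertices, and Lemma~\ref{l:poly} applies for every $k$. If $d\ge3$, we take $k=2$. Then $P_\sigma$ is affine, hence a sum over pairs, and the lemma applies again. In both cases $J=O(1)$.

Let $\check t$ and $Z$ come from Lemma~\ref{l:pilot} with $\ell=1$. Since $\check t$ is bounded,
\[
\E(b+|\check t-\theta_2|)^k\le C^k\big(b^k+\E\min(Z,1)^k\big)\le C^k(b^k+\E Z).
\]
Define $\widehat\theta_2$ as the $d$-th root of the projection of $\widehat V(\check t)/\Vol(g)$ on $\{t^d:t\in\Theta_2\}$. Combining the last two displays with Lemma~\ref{l:poly} and \eqref{eq:variance}, we get
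\[
\risk(b)\lesssim b/m+C^k(b^k+n^{-1/2}).
\]
This proves both upper bounds, since $b/m\le n^{-1/2}$ for $d\le2$. If $b_n\to0$, take $k=\lceil a'\ln n\rceil$ with $a'>0$ arbitrarily small, so that $b_n^k\le n^{-1/2}$ for large $n$. If $b_n\le n^{-a}$, take $k=\lceil1/(2a)\rceil$. For $d\ge4$, note that $n^{1/d-1/2}\le n^{-1/4}$. The lower bounds needed in (i) and (ii) are those of Theorem~\ref{th:lower}(i).
\end{proof}

\section{Analytical examples}\label{sec:examples}

Our first example concerns projection on a basis, which is one of the approximation methods motivating \cite{RLB}. The rate \eqref{eq:rate} persists, with the squared approximation error in place of $b$.

\begin{example}[Projection on a basis]\label{ex:proj}
Assume Conditions~\ref{c:decay} and~\ref{c:light}, and let $s_k\asymp k^{-\beta}$ with $\beta>1/2$. For $N\ge d$, let $g_x$ be the projection of $f_x$ on the span of $e_1,\dots,e_N$. Put $b=N^{1-2\beta}$ and suppose that $b\le(\ln n)^{(1-\alpha)/2}$. Then the minimax risk over $\Theta\times\des$ has the order given in \eqref{eq:rate}, uniformly in $N$.
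\end{example}

\begin{proof}
Projection changes each squared distance by at most $4\sum_{k>N}s_k^2\lesssim b$. Hence \eqref{eq:geom} holds with $\zeta=0$. The proofs of Lemma~\ref{l:pilot} and of the upper bound in Theorem~\ref{th:rate} use the closeness of $f$ and $g$ only through \eqref{eq:geom}, so they apply.

For the lower bound, split the basis vectors after $e_N$ into consecutive blocks of length $N$. Assign $2d$ blocks to each $j=1,2,\dots$ in turn, and let $v_{jk},w_{jk}$ be the normalized sums over these blocks. Take $r_j=c\sqrt b\,j^{-\beta}$, and take $\phi$ as in Theorem~\ref{th:lower}(iii). The coordinates used for $j$ have index at most $(2dj+1)N$ and modulus at most $\sqrt3\,c(jN)^{-\beta}$. For small $c$, both designs of Lemma~\ref{l:helix} thus belong to $\des$, and they have the same projection. Since $\kappa\lesssim1/b$, we may take $\epsilon=c'\min\{b/L^2,1/(\sqrt n\,T_L)\}$, which gives \eqref{eq:lower}. The two-point argument with $\mathcal J=\emptyset$ still gives $n^{-1/2}$. We conclude as in Theorem~\ref{th:rate}.
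\end{proof}

The second example shows that slowly decaying correlations protect against input errors. The risk decreases polynomially in $n$ even when $b$ is constant.

\begin{example}[Rational quadratic kernel]\label{ex:rq}
Let $F(u)=(1+u^2)^{-\gamma/2}$ with $\gamma>d$, and assume Condition~\ref{c:rich}. Uniformly over $0\le b\le1$,
\[
\risk(b)\asymp bn^{-1/d}+n^{-1/2}(1+\sqrt n\,b)^{\frac{2\gamma-d}{2\gamma-d+4}}.
\]
\end{example}

\begin{proof}
Condition~\ref{c:decay} holds with a gamma distribution $\mu$. Let $L=\lceil(1+\sqrt n\,b)^{2/(2\gamma-d+4)}\rceil$. Then $L\lesssim n^{1/(d+4)}$, so $4L\le m$ for large $m$. The second term of the claimed rate has order
\[
L^{\gamma-d/2}n^{-1/2}\asymp(n^{-1/2}+b)/L^2.
\]
Since $T_L\lesssim L^{d/2-\gamma}$, the lower bound follows from parts (i) and (iii) of Theorem~\ref{th:lower}.

For the upper bound, let all sums run over the pairs $x,x+h\in\Lambda$ with $h\in\{L,\dots,2L\}^d$. There are $\asymp nL^d$ such pairs. Put
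\[
S(t)=\sum F(t\|g_{x+h}-g_x\|),\qquad S^*=\sum\rho_{x,x+h},\qquad\widehat S=\widehat\theta_1^{-1}\sum y_xy_{x+h}.
\]
We have $-S'(t)\asymp nL^{d-\gamma}$ on $\Theta_2$ and $S^*\lesssim n$. By Lemma~\ref{l:spectrum}, the quadratic form $\sum y_xy_{x+h}$ has variance $O(nL^d)$. With \eqref{eq:variance}, this gives $\E|\widehat S-S^*|\lesssim(nL^d)^{1/2}$.

On the ball $\|u-h\|\le2B$ of $\mathcal H$, the function $\Psi(u)=F(\theta_2\|u\|)$ has gradient $O(L^{-\gamma-1})$ and Hessian $O(L^{-\gamma-2})$. Writing $z_x=f_x-g_x$, we get
\[
\rho_{x,x+h}-F(\theta_2\|g_{x+h}-g_x\|)=\langle\nabla\Psi(h),z_{x+h}-z_x\rangle+O(bL^{-\gamma-2}).
\]
For each $h$, all but $O(Lm^{d-1})$ of the $z_x$ cancel in the sum over $x$. Hence $|S^*-S(\theta_2)|\lesssim nL^{d-\gamma}(b/m+b/L^2)$. The minimizer $\widehat\theta_2$ of $|S(t)-\widehat S|$ over $\Theta_2$ satisfies $|S(\widehat\theta_2)-S(\theta_2)|\le2|\widehat S-S(\theta_2)|$. Its risk is therefore $O(b/m+b/L^2+L^{\gamma-d/2}n^{-1/2})$, as required.
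\end{proof}

\section{Conclusions}\label{sec:concl}

For perturbed grids of functional inputs, under Conditions~\ref{c:decay} and~\ref{c:few}, a vanishing approximation error is neither necessary for consistent estimation nor sufficient for the root-$n$ rate. The threshold for that rate is $b_n\asymp n^{-1/2}$. Above it, in the setting of Theorem~\ref{th:rate}, the ML estimator misses the minimax rate by at least a factor $\ln^{2/\alpha}(2+nb^2)$. Vector inputs on the line or in the plane tolerate far larger errors.

Our results concern worst-case errors and a kernel of known shape without nugget, and the rate-optimal estimators use the value of $b$. Within this model, we have not determined the exact rate for the SE kernel when $b\gg(\ln n)^{-1/2}$, or for vector inputs at a fixed error level. For vector inputs with $d=3$, our bounds only place the root-$n$ threshold between $n^{-1/4}$ and $n^{-1/6}$.

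\appendix
\section{Proofs of the lemmas in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{l:spectrum}]
By \eqref{eq:design} and \eqref{eq:deriv}, the entries of these symmetric matrices are $O((1+\|x-x'\|)^{-\gamma})$. Since $\gamma>d$, their absolute row sums are bounded, and so are their operator norms.

Now let $f_x=x+z_x$ with $z_x\perp\R^d$. For $a>0$, the matrix $(e^{-a\|f_x-f_{x'}\|^2})$ is the entrywise product of $A_a=(e^{-a\|x-x'\|^2})$ and the correlation matrix $(e^{-a\|z_x-z_{x'}\|^2})$. By Poisson summation, the symbol of the Toeplitz matrix $A_a$ satisfies, for $\omega\in[-\pi,\pi]^d$,
\[
\sum_{h\in\mathbb Z^d}e^{-a\|h\|^2+\mathrm i\langle h,\omega\rangle}=\Big(\frac\pi a\Big)^{d/2}\sum_{h\in\mathbb Z^d}e^{-\|\omega+2\pi h\|^2/(4a)}\ge\Big(\frac\pi a\Big)^{d/2}e^{-d\pi^2/(4a)}=:\lambda(a).
\]
So $A_a-\lambda(a)I$ is positive semidefinite. By Schur's product theorem, the entrywise product also has eigenvalues at least $\lambda(a)$. Thus $\lambda_{\min}(R_\theta(f))\ge\theta_1\int\lambda(s\theta_2^2)\mu(ds)$. Restricting the integral to a compact interval of positive mass bounds it from below uniformly on $\Theta$.
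\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:twopoint}]
The two Kullback--Leibler divergences between the laws sum to
\[
\tfrac12\|R^{-1/2}(R'-R)R'^{-1/2}\|_F^2\le\tfrac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The minimum of the two densities therefore has integral at least $1/2$. Integrating $\|\widehat\theta-\theta\|+\|\widehat\theta-\theta'\|\ge\|\theta-\theta'\|$ against it shows that the two risks sum to at least $\|\theta-\theta'\|/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:helix}]
We have $\|f_x-g_x\|^2=d\sum_j(\widetilde r_j-r_j)^2$ and $|\widetilde r_j-r_j|\le|\widetilde r_j^{\,2}-r_j^2|/r_j\le2\kappa\epsilon L^2r_j$. This gives the first bound. Next,
\[
\|g_{x+h}-g_x\|^2=\|h\|^2+\sum_{j,k}2r_j^2\big(1-\cos(jh_k/L)\big),
\]
and similarly for $f$. Hence $p=\theta^0_2\|f_{x+h}-f_x\|$ and $q=\theta_2^\epsilon\|g_{x+h}-g_x\|$ satisfy
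\[
q^2-p^2=\epsilon(\theta_2^0)^2\Big(\|h\|^2-L^2\sum_{k\le d}\phi(h_k/L)\Big),\qquad p,q\ge\underline\theta\|h\|.
\]
For $h\ne0$, the mean value theorem and \eqref{eq:deriv} give
\[
|F(p)-F(q)|\lesssim F(\underline\theta\|h\|/2)\,|q^2-p^2|/\|h\|^2.
\]
The two matrices have the same diagonal, and each lag $h$ occurs at most $n$ times. Summing the squares gives the second bound.
\end{proof}

\section{Proofs of the lemmas in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{l:poly}]
Let $H_p$ be the Hermite polynomials, defined by $e^{vu-v^2/2}=\sum_pH_p(u)v^p/p!$. For integers $i,j,l\ge0$ and $u\in\R^3$, put
\[
W_{ijl}(u)=\frac{i!\,j!\,l!}{(i+j)!\,(i+l)!\,(j+l)!}\,H_{i+j}(u_1)H_{i+l}(u_2)H_{j+l}(u_3).
\]
If $(z_1,z_2,z_3)$ is a centered Gaussian vector with unit variances and correlations $\rho_{12},\rho_{13},\rho_{23}$, then
\[
\E\prod_{a=1}^3e^{v_az_a-v_a^2/2}=\exp(v_1v_2\rho_{12}+v_1v_3\rho_{13}+v_2v_3\rho_{23}).
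\]
The map $(i,j,l)\mapsto(i+j,i+l,j+l)$ is injective, which is why we work with triples. Comparing coefficients gives
\begin{equation}\label{eq:unbiased}
\E W_{ijl}(z_1,z_2,z_3)=\rho_{12}^i\rho_{13}^j\rho_{23}^l.
\end{equation}

Let $\eta=\min\Theta_1/(16\max\Theta_1)$. We have $H_p(u)=\E(u+\mathrm iX)^p$ for a standard Gaussian $X$, and $r^p\le\sqrt{p!}\,\eta^{-p/2}e^{\eta r^2/2}$ for $r\ge0$. Hence
\[
|H_p(u)|\le\sqrt{p!}\,\eta^{-p/2}(1-\eta)^{-1/2}e^{\eta u^2/2}.
\]
Using also $H_p'=pH_{p-1}$ and $(i!\,j!\,l!)^2\le(i+j)!\,(i+l)!\,(j+l)!$, we obtain
\[
|W_{ijl}(u)|+\|\nabla W_{ijl}(u)\|\le C^ke^{\eta\|u\|^2}\qquad\text{for }i+j+l\le k.
\]
Let $Q_\tau(t;\cdot)$ be obtained from $P_\tau(t;\cdot)$ by replacing each monomial with the corresponding $W_{ijl}$. The gradients in $u$ of $Q_\tau$ and of $\partial_tQ_\tau$ have norm at most $AC^ke^{\eta\|u\|^2}$. Writing $y_\tau$ for the three outputs indexed by $\tau$, define
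\[
\widehat V(t)=\sum_\tau Q_\tau\big(t;\widehat\theta_1^{-1/2}y_\tau\big).
\]

Put $z=\theta_1^{-1/2}y$ and $G(t)=\sum_\tau Q_\tau(t;z_\tau)-V(t)$. By \eqref{eq:unbiased}, both $G(t)$ and $G'(t)$ are centered. The covariance matrix of $z_\tau$ has eigenvalues at most $3$, so
\begin{equation}\label{eq:moment}
\E\big[(1+\|z_\tau\|^2)e^{\|z_\tau\|^2/8}\big]\lesssim1.
\end{equation}
The Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM} gives $\Var\varphi(z)\le\lambda_{\max}(\Sigma)\,\E\|\nabla\varphi(z)\|^2$ for $z\sim\mathcal N(0,\Sigma)$ and any polynomial $\varphi$. There are at most $Jn$ triples, and each coordinate of $z$ enters at most $J$ of them. With Lemma~\ref{l:spectrum} and \eqref{eq:moment}, we get $\E G(t)^2+\E G'(t)^2\lesssim J^2A^2C^{2k}n$. By \eqref{eq:sobolev}, $\E\sup_t|G(t)|\lesssim JAC^k\sqrt n$.

Finally, let $r=(\theta_1/\widehat\theta_1)^{1/2}$. Since $\eta\max(1,r^2)\le1/16$,
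\[
\sup_t|Q_\tau(t;rz_\tau)-Q_\tau(t;z_\tau)|\le AC^k|r-1|\,\|z_\tau\|e^{\|z_\tau\|^2/16}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:variance} and \eqref{eq:moment}, the right-hand side has expectation $O(AC^kn^{-1/2})$. Summing over $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:geom}]
Take $\zeta_x=\langle f_x-g_x,e_1\rangle$, and put $u=f_{x+\ell e_1}-f_x$ and $v=g_{x+\ell e_1}-g_x$. Then
\[
\|u\|-\|v\|=\Big\langle u-v,\frac{u+v}{\|u\|+\|v\|}\Big\rangle.
\]
By \eqref{eq:design}, we have $u+v=2\ell e_1+O(1)$, while $\|u\|+\|v\|$ equals $2\ell+O(1)$ and is $\gtrsim\ell$. The second vector in the inner product is thus $e_1+O(1/\ell)$. Since $\|u-v\|\le2b$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pilot}]
For $x,x+\ell e_1\in\Lambda$, put $t_x=\theta_2\|f_{x+\ell e_1}-f_x\|/\|g_{x+\ell e_1}-g_x\|$. By \eqref{eq:design}, the $t_x$ lie in a fixed compact interval $I\subset(0,\infty)$. By \eqref{eq:geom}, $|t_x-\theta_2|\lesssim b/\ell$.

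The function $S(t)=\sum_xF(t\|g_{x+\ell e_1}-g_x\|)$ satisfies $-S'\gtrsim n\omega_\ell$ on $I$. By monotonicity and continuity, $\sum_x\rho_{x,x+\ell e_1}=S(t^*)$ for some $t^*$ between $\min_xt_x$ and $\max_xt_x$. Lemma~\ref{l:poly} with $k=1$ provides a statistic $\widehat S$ with $\E|\widehat S-S(t^*)|\lesssim\sqrt n$. Let $\widetilde t$ minimize $|S(t)-\widehat S|$ over $I$. Then
\[
Z:=|\widetilde t-t^*|\lesssim\frac{|\widehat S-S(t^*)|}{n\omega_\ell}.
\]
The projection $\check t$ of $\widetilde t$ on $\Theta_2$ has the stated properties.
\end{proof}

\end{document}
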